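# A Short Proof of a Corrected Reduction Theorem for Resource Allocation with Development Costs and Prior Investments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Shere's reduction theorem asserts that every solution of a max-min allocation problem with prices of admission and committed resources also solves an associated concave-convex game. The theorem is false as stated, even for two systems with exponential payoffs. A short proof, requiring no differentiability of the payoff, is given under either of two added hypotheses: the best reply is unique, or the security function has no corner at the optimum. Under Shere's differentiability assumption, the second hypothesis is also necessary for the conclusion to hold for all best replies. Under that same assumption, a version in which the second player randomizes holds with neither added hypothesis.

## I. INTRODUCTION

The main theorem of Shere [1, Theorem 9] is corrected, and the corrected theorem is proved directly from concavity. The original statement cannot be proved at full strength, because Example 4 below contradicts it.

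Two players divide budgets $R_x$ and $R_y$ among $n$ systems. For the $i$th system they face prices of admission $q_i,r_i\ge0$ and have already committed $s_i,t_i\ge 0$. Their sets of allocations, assumed nonempty, are

$$\mathcal X=\Big\{x: x_i\ge s_i,\ \sum x_i=R_x\Big\},\qquad \mathcal Y=\Big\{y: y_i\ge t_i,\ \sum y_i=R_y\Big\}. \tag{1.1}$$

As in [1], $R_x>\max q_i$ and $R_y>\max r_i$. Also, $s_i>0$ implies $s_i>q_i$, and $t_i>0$ implies both $t_i>r_i$ and $s_i>0$. The payoff to the $x$-player is

$$F(x,y)=\sum_{i=1}^n f_i(x_i,y_i),\qquad f_i(x_i,y_i)=g_i\big(\max(x_i,q_i),\max(y_i,r_i)\big). \tag{1.2}$$

Each $g_i$ is continuous, vanishes at $x_i=q_i$, and is concave and strictly increasing in $x_i$. For $x_i>q_i$ it is convex and strictly decreasing in $y_i$. These assumptions hold throughout.

This is the model of [1], read so that spending below a price has no effect: the function $h_i$ of [1] is $g_i(\cdot,r_i)$. Monotonicity is taken to be strict, as Lemma 4 and Theorem 5 of [1] require. One further assumption of [1] is used only where it is named:

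**(D)** Each $\partial g_i/\partial x_i$ exists and is jointly continuous.

The $x$-player moves first. The security function and the residual value are

$$P(x)=\min_{y\in\mathcal Y}F(x,y),\qquad V=\max_{x\in\mathcal X}P(x). \tag{1.3}$$

Both extrema are attained, by compactness. A minimizing $y$ is a *best reply* to $x$. A *solution* is a pair $(u,w)$ in which $P(u)=V$ and $w$ is a best reply to $u$.

The standard example is

$$g_i(x_i,y_i)=v_i(x_i-q_i)\exp[-a_i(y_i-r_i)],\qquad v_i,a_i>0. \tag{1.4}$$

Danskin [2] treated it without prices or commitments, and Shere and Cohen [3] introduced prices. For the general model, Shere [1] asserts that every solution is a pair of optimal strategies for the game in which each player may redistribute resources only among the systems where that solution makes a new investment. I know of no other proof of this assertion and of no earlier correction.

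Section II proves the assertion when the best reply is unique or $P$ has no corner at $u$, and then examines what happens otherwise. Section III compares the proofs and discusses sharpness. The sources of the arguments are credited in Section IV.

## II. MATHEMATICAL ANALYSIS

Lemma 1 and Theorem 2 contain the entire proof of the corrected theorem. The counterexample, the converse, the randomized version and a solution procedure follow.

**Lemma 1.** *Let $(u,w)$ be a solution. If $u_i>s_i$, then $u_i>q_i$. If $w_i>t_i$, then $w_i>r_i$ and $u_i>q_i$.*

**Proof.** Some $x\in\mathcal X$ has a coordinate above its price: any $x$ if $s\ne0$, and $(R_x,0,\dots,0)$ if $s=0$. Hence $V>0$, and $E=\{k:u_k>q_k\}$ is nonempty. Similarly, some $y\in\mathcal Y$ has $y_k>r_k$ for a $k\in E$: any $y$ if $t\neq0$, and one concentrated on a member of $E$ if $t=0$. Thus $F(u,w)\le F(u,y)<\sum f_i(u_i,0)$, so $w_k>r_k$ for some $k\in E$. Fix this $k$.

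If $s_i<u_i\le q_i$, move $u_i-s_i$ from system $i$ to system $k$. This raises $F$ for every $y$, and so raises $P$ above $V$. If $w_i>t_i$ while $w_i\le r_i$ or $u_i\le q_i$, move $w_i-t_i$ from system $i$ to system $k$. This lowers $F(u,\cdot)$ below its minimum. Both are impossible. ∎

**Notation.** For a solution $(u,w)$, put $I=\{i:u_i>s_i\}$, $J=\{i:w_i>t_i\}$, and

$$\begin{aligned}
X&=\{x\in\mathcal X: x_i\ge q_i\ (i\in I),\ x_i=s_i\ (i\notin I)\},\\
Y&=\{y\in\mathcal Y: y_i\ge r_i\ (i\in J),\ y_i=t_i\ (i\notin J)\}.
\end{aligned}\tag{2.1}$$

By Lemma 1, $(u,w)\in X\times Y$, and $I,J$ are the sets $A\cup C$, $A\cup D$ of [1]. The game of [1] is the restriction of $F$ to $X\times Y$. Its Theorem 9 therefore asserts that

$$F(x,w)\le F(u,w)=V\le F(u,y)\qquad(x\in X,\ y\in Y). \tag{2.2}$$

The right inequality holds because $w$ is a best reply. Only the left is in question.

Let $T=\{d:\sum d_i=0,\ d_i=0\text{ for }i\notin I\}$. Two facts are used repeatedly:

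- For every $y\in\mathcal Y$, the function $F(\cdot,y)$ is concave on $X$, since each coordinate that varies stays at or above its price.
- For every $d\in T$, the point $u+\varepsilon d$ lies in $X$ when $|\varepsilon|$ is small, by Lemma 1.

Say that $P$ has *no corner at $u$* if, for each $d\in T$, the function $\varepsilon\mapsto P(u+\varepsilon d)$ has a two-sided derivative at $0$. That derivative must be zero, since $u$ maximizes $P$.

**Theorem 2.** *Let $(u,w)$ be a solution, and suppose that either*

*(a) $w$ is the only best reply to $u$, or*

*(b) $P$ has no corner at $u$.*

*Then $u$ and $w$ are optimal strategies for the game on $X\times Y$; that is, (2.2) holds.*

**Proof.** Fix $x\in X$, write $x^\varepsilon=u+\varepsilon(x-u)$, and let $\varepsilon>0$ be small.

(a) Let $y^\varepsilon$ be a best reply to $x^\varepsilon$. By concavity and $F(u,y^\varepsilon)\ge V$,

$$V\ge F(x^\varepsilon,y^\varepsilon)\ge(1-\varepsilon)V+\varepsilon F(x,y^\varepsilon).$$

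Thus $F(x^\varepsilon,y^\varepsilon)\le V$ and $F(x,y^\varepsilon)\le V$. A limit point $\bar y$ of $y^\varepsilon$ as $\varepsilon\downarrow0$ therefore satisfies $F(u,\bar y)\le V$ and $F(x,\bar y)\le V$. The first inequality forces $\bar y=w$, and the second is then the required one.

(b) Since $(1+\varepsilon)u=x^{-\varepsilon}+\varepsilon x$, concavity gives

$$(1+\varepsilon)V\ge F(x^{-\varepsilon},w)+\varepsilon F(x,w)\ge P(x^{-\varepsilon})+\varepsilon F(x,w).$$

Hence $F(x,w)-V\le[V-P(x^{-\varepsilon})]/\varepsilon$, which tends to $0$. ∎

Hypothesis (a) is automatic when the $y$-player has no relevant price left to pay and the convexity is strict.

**Corollary 3.** *Let $(u,w)$ be a solution. Suppose that, whenever $u_i>q_i$, we have $t_i\ge r_i$ and $g_i(u_i,\cdot)$ is strictly convex. Then (2.2) holds.*

**Proof.** By Lemma 1, all best replies to $u$ have $y_i=t_i$ where $u_i\le q_i$. Two distinct best replies would thus differ at an index with $u_i>q_i$, and their midpoint would be strictly better. So Theorem 2(a) applies. ∎

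The added hypotheses of Theorem 2 cannot simply be dropped.

**Example 4.** In (1.4) take $n=2$, $s=t=0$, and

$$q_i=1,\quad r_i=2,\quad v_i=1,\quad a_i=\ln2,\quad R_x=6,\quad R_y=3.$$

All the assumptions of Section I hold, including (D). The $y$-player can afford admission to only one system, and spending the whole budget there halves that system's value. With $z_i=\max(x_i-1,0)$,

$$P(x)=\min\big(\tfrac12z_1+z_2,\ z_1+\tfrac12z_2\big). \tag{2.3}$$

If some $x_i<1$, then $P(x)\le5/2$. Otherwise $z_1+z_2=4$ and $P(x)=3-\frac12|x_1-3|$. Hence $V=3$, the only optimal allocation is $u=(3,3)$, and its best replies are $(3,0)$ and $(0,3)$.

For $w=(3,0)$ we have $Y=\{w\}$ and $X=\{x:x_i\ge1,\ x_1+x_2=6\}$. But

$$F\big((1,5),w\big)=4>3=F(u,w).$$

So $u$ is not optimal for this game, whose value is $4$. The other reply is symmetric. Thus Theorem 9 of [1] fails for every solution of this problem.

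The faulty step in [1] is the inference that the directional derivative of $P$ vanishes at its maximum. Danskin's theorem supplies only one-sided derivatives. Here the left and right slopes in $x_1$ are $\frac12$ and $-\frac12$.

For the next three results, assume (D) and fix a maximizer $u$ of $P$. The sets $I$, $X$ and $T$ depend only on $u$. Let $W$ be the compact set of best replies to $u$. Let $p(x,y)\in T$ be the gradient at $x$ of $F(\cdot,y)$ restricted to $u+T$. By (D) and Lemma 1, $p$ is jointly continuous for $x\in X$ near $u$ and $y\in\mathcal Y$.

**Lemma 5.** *Assume (D). For each $d\in T$ there is a $y\in W$ such that*

$$d\cdot p(u,y)\le\liminf_{\varepsilon\downarrow0}\frac{P(u+\varepsilon d)-V}{\varepsilon}\le0 .$$

**Proof.** Let $y^\varepsilon$ be a best reply to $u+\varepsilon d$. By $F(u,y^\varepsilon)\ge V$ and concavity,

$$0\ge P(u+\varepsilon d)-V\ge F(u+\varepsilon d,y^\varepsilon)-F(u,y^\varepsilon)\ge\varepsilon\,d\cdot p(u+\varepsilon d,y^\varepsilon).$$

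Divide by $\varepsilon$, and pass to a sequence that realizes the lower limit and along which $y^\varepsilon$ converges to some $y$. Since $F(u+\varepsilon d,y^\varepsilon)\le V$, this $y$ lies in $W$. ∎

**Theorem 6.** *Assume (D). Then (2.2) holds for every best reply $w$ to $u$ if and only if $P$ has no corner at $u$.*

**Proof.** Sufficiency is Theorem 2(b). Conversely, suppose that $u$ maximizes $F(\cdot,w)$ on $X$ for every $w\in W$. Then $p(u,w)=0$ for every $w\in W$. The nonpositive quotient in Lemma 5 therefore tends to $0$. This applies to both $d$ and $-d$, so there is no corner. ∎

Consequently, under (D), Theorem 2(b) applies to every problem for which the statement of [1, Theorem 9] is true. At a corner, the conclusion is restored by allowing the $y$-player to randomize among best replies.

**Theorem 7.** *Assume (D). There are best replies $w^1,\dots,w^m$ to $u$, with $m\le\max(1,|I|)$, and weights $\lambda_j\ge0$ of sum $1$, such that*

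$$\sum_{j=1}^m\lambda_jF(x,w^j)\le V\le F(u,y)\qquad(x\in X,\ y\in\mathcal Y). \tag{2.4}$$

**Proof.** Let $d$ be the point of least norm in the compact convex hull of $\{p(u,y):y\in W\}$. Then $|d|^2\le d\cdot p(u,y)$ for every $y\in W$, so $d=0$ by Lemma 5.

By Carathéodory's theorem, a point in the convex hull of a subset of $T$ is a convex combination of at most $\dim T+1=\max(1,|I|)$ points of that subset. Write $0=\sum\lambda_jp(u,w^j)$ accordingly. The concave function $\sum\lambda_jF(\cdot,w^j)$ on $X$ has gradient $0$ and value $V$ at $u$, so its maximum is $V$. The right inequality follows from $P(u)=V$. ∎

The solution procedure of [1] also needs repair. In Example 4, the feasible games that it enumerates have values $5/2$ and $4$. None has value $V=3$, so Lemma 10 and Algorithm 11 of [1] fail as well. The remedy is to minimize over the $y$-player's choice of systems before maximizing over $x$.

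For index sets $S\supseteq\{i:s_i>0\}$ and $L\supseteq\{i:t_i>0\}$, put

$$\begin{aligned}
X_S&=\{x\in\mathcal X:x_i\ge q_i\ (i\in S),\ x_i=0\ (i\notin S)\},\\
Y_L&=\{y\in\mathcal Y:y_i\ge r_i\ (i\in L),\ y_i=0\ (i\notin L)\},
\end{aligned}$$

and discard those that are empty. Assumption (D) is no longer needed.

**Lemma 8.** *The function $P$ is concave on each $X_S$, and*

$$V=\max_S\max_{x\in X_S}P(x),\qquad P(x)=\min_L\min_{y\in Y_L}F(x,y). \tag{2.5}$$

**Proof.** On $X_S$, the function $P$ is a minimum of concave functions. By Lemma 1, an optimal $u$ lies in $X_S$ for $S=\{i:u_i>0\}$. This gives the first formula.

For the second, take any $y\in\mathcal Y$. If some $y_k\ge r_k$, move to system $k$ every amount $y_i<r_i$; this is feasible because those indices have $t_i=0$. If there is no such $k$, then $t=0$, and the whole budget can be moved to system $1$. In both cases the new allocation lies in some $Y_L$, and $F(x,\cdot)$ has not increased. ∎

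**Algorithm 9.**

(i) Maximize the concave function $P$ on each $X_S$, evaluating it by the convex minimizations in (2.5).

(ii) Let $u$ be a best one of the maximizers found.

(iii) Let $w$ attain the minimum in (2.5) at $x=u$.

By Lemma 8, $(u,w)$ is a solution.

## III. OBSERVATIONS AND CONCLUSIONS

The argument in [1] uses the monotonicity of $V$ in $R_x$, a second security function for the restricted game, and an adaptation of Danskin's differentiation theorem. It also uses the existence of a solution of that game and the uniqueness of replies within it. The proof of Theorem 2 needs none of these. It consists of the transfers in Lemma 1 and one concavity inequality for each hypothesis, and it does not use convexity in $y$.

Example 4 does not depend on symmetry. Keep $s=t=0$ and perturb the other parameters slightly. On the segment $x_i\ge q_i$, the function $P$ is still the minimum of a strictly increasing and a strictly decreasing affine function. These cross at an interior point at height near $3$, while off the segment $P$ is bounded by a number near $5/2$. The optimum stays at the crossing, and (2.2) fails for both replies.

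The bound on $m$ in Theorem 7 is attained for every $n$. In (1.4) take $s=t=0$, $q_i=0$, $r_i=2$, $v_i=1$, $a_i=\ln 2$, $R_x=n$ and $R_y=3$. Then $P(x)=n-\frac12\max x_i$, so $u=(1,\dots,1)$ and $V=n-\frac12$. Each best reply attacks one system. If a mixture of best replies omits system $j$, then placing all of $R_x$ on $j$ earns $n>V$. Hence (2.4) requires all $n$ replies.

If the $x$-player has commitments in $\nu$ systems, Algorithm 9 involves at most $2^{n-\nu}$ concave maximizations. Each evaluation of $P$ by (2.5) may still involve exponentially many convex problems. Two questions are left open. When can this inner enumeration be avoided? Which conditions on the data exclude corners when the $y$-player still has prices to pay?

## IV. ACKNOWLEDGMENT

The model and the proposed reduction are Shere's, and Lemma 1 condenses Lemmas 1, 2, 4 and Corollary 6 of [1]. The backward step in Theorem 2(b) also comes from [1]; here it is applied directly to $F(\cdot,w)$.

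The argument for Theorem 2(a) is a classical step in elementary proofs of the minimax theorem [4, 5]. The use of a unique minimizer in place of convexity also appears in Ricceri's work [6]. Lemma 5 is one half of Danskin's derivative formula [2], and Theorem 7 is an instance of the finite-support theorem of Bohnenblust, Karlin and Shapley [7]. Both are proved above for completeness.

What is offered as new is the counterexample, together with the use of these arguments to correct the theorem and the procedure of [1].

## REFERENCES

1. K. D. Shere, *A Resource Allocation Model with Development Costs and Prior Investments*, NOLTR 71-189, Naval Ordnance Laboratory, 1971 (AD 734649).
2. J. M. Danskin, *The Theory of Max-Min and its Application to Weapons Allocation Problems*, Springer, 1967.
3. K. D. Shere and E. A. Cohen, Jr., *A Defense Allocation Problem with Development Costs*, NOLTR 71-157, Naval Ordnance Laboratory, 1971 (AD 731022).
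4. S. Karlin, *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. I, Addison-Wesley, 1959, Chapter 1.
5. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976, Chapter VI.
6. B. Ricceri, *Applying twice a minimax theorem*, arXiv:1907.07016, 2019.
7. H. F. Bohnenblust, S. Karlin and L. S. Shapley, *Games with Continuous, Convex Pay-off*, RAND Paper P-66, 1949.
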